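# On the Limits of Adjacency in Non-Stationary Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the geometry of the arm set can reduce the difficulty of fixed-budget best-arm identification (BAI) in non-stationary linear bandits. Maynard-Zhang et al. (2026) replaced the minimax complexity $H_G=d/\Delta^2$ by $H_{\mathrm{Adjacent}}=\rho(\mathcal X)/\Delta^2$, where $\rho(\mathcal X)$ is the value of an optimal design for the edges of $\mathrm{conv}(\mathcal X)$. They observed that $\rho$ tends to zero on dense subsets of a circle. However, this example does not tell us how many arms a given improvement requires in dimension $d$. We prove that the infimum of $\rho$ over sets of at most $K$ arms spanning $\mathbb R^d$ is
$$\Theta\left(\min\{d,\ d^7/K^2\}\right).$$
Thus adjacency saves only a constant factor on every set of $O(d^3)$ arms, while order $d^{7/2}$ arms are necessary and sufficient to remove the dimension from the error exponent. We also determine the infimum, up to universal constants, for arms in general position, where removing the dimension takes exponentially many arms. Finally, we show that the largest advantage of the Adjacent-optimal design over the G-optimal and $\mathcal{XY}$-optimal designs is a factor $\Theta(\min\{d,\,1+K^2/d^6\})$.

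## 1 Introduction

Our subject is the best case of fixed-budget BAI in non-stationary linear bandits. In this problem an adversary fixes a sequence of reward parameters, and the learner must name the arm with the largest average reward. The worst case is well understood. If the best arm leads by $\Delta$, sampling from the G-optimal design gives an error exponent of order $T\Delta^2/d$ after $T$ rounds (Xiong et al., 2024), and this is optimal on the standard basis (Abbasi-Yadkori et al., 2018).

Maynard-Zhang et al. (2026) recently showed that the learner only has to compare adjacent arms, meaning those joined by an edge of the convex hull. This replaces $d$ by a design value $\rho(\mathcal X)\le 4d$. They illustrate the improvement with many equally spaced arms on a circle. The obvious examples in high dimension are very large: the hypercube has $\rho\le4$, but it has $2^d$ arms. Since their algorithm lists the arms and their adjacent pairs, it is natural to ask *how small $\rho(\mathcal X)$ can be when there are only $K$ arms*.

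We answer this question for all $K$ and $d$, up to universal constants. The answer comes from a count. To make $\rho$ of order $\varepsilon^2d$, the edges of the hull must cross between order $d^2$ pairs of well-separated directions. Each crossing takes order $1/\varepsilon$ steps, and each step needs order $d$ arms. We show that the resulting $d^3/\varepsilon$ arms are both necessary and sufficient.

**Our contributions.**

- **A lower bound for every arm set.** Theorem 1 shows that $\rho(\mathcal X)=\Omega(\min\{d,d^7/K^2\})$. In particular, $H_{\mathrm{Adjacent}}=\Theta(H_G)$ whenever $K=O(d^3)$.
- **Matching upper bound.** Theorem 2 attains this rate with a *beveled simplex*. For every integer $k\ge1$, it has fewer than $kd^3/2$ arms and satisfies $\rho\le 8d/k^2$.
- **The role of degeneracy.** The same two theorems treat arm sets with few affine dependencies. If every $m+2$ arms are affinely independent, with $m$ fixed, the threshold $d^3$ becomes $d^{m+2}$. In general position we obtain the sharp rate for every $K$. Polynomially many generic or binary arms save only a constant factor (Corollary 1).
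- **The value of the Adjacent-optimal design.** On the circle, the uniform design is G-optimal, $\mathcal{XY}$-optimal and Adjacent-optimal at once, so that example does not separate the designs. Theorem 3 determines the largest separation possible with $K$ arms.

## 2 Related Work

**Best-arm identification in non-stationary environments.** The fixed-budget adversarial problem was studied by Abbasi-Yadkori et al. (2018) for multi-armed bandits and by Xiong et al. (2024) for linear bandits. The closest work to ours is Maynard-Zhang et al. (2026), who introduced $H_{\mathrm{Adjacent}}$ and proved error bounds in terms of it. To our knowledge, the only previous results on its possible size are their inequality $H_{\mathrm{Adjacent}}\le4H_G$ and their planar example.

**The range of design criteria.** The G-optimal value equals $d$ for every arm set (Kiefer and Wolfowitz, 1960). The $\mathcal{XY}$-optimal value of Soare et al. (2014) is therefore at most $4d$. For $\varepsilon$-best arm identification, Maiti et al. (2026) prove that every arm set requires $\Omega(d\log(1/\delta)/\varepsilon^2)$ samples, and they determine the range of the Gaussian width that governs non-adaptive methods. These criteria control all differences of arms, whereas $\rho$ depends on which pairs form edges.

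**Skeleta, coverings and subdivisions.** Lower bounds on the measure of the low-dimensional faces of a convex body go back to Besicovitch and Eggleston (1957); see also Firey and Schneider (1979) and Burton (1979). Our slicing lemma is a standard observation in this area. Our problem also involves counting vertices, in a norm chosen by the design. We handle the norm by restricted invertibility (Bourgain and Tzafriri, 1987; Vershynin, 2001), in the form due to Spielman and Srivastava (2012).

Our general-position rate reflects the entropy numbers of the $\ell_1$ ball in $\ell_2$ (Schütt, 1984), and its lower bound uses the usual packing by sparse vectors (see Kühn, 2001). The construction borrows the paraboloid lifting behind Delaunay subdivisions (Edelsbrunner and Seidel, 1986), the lattice points of the edgewise subdivision (Edelsbrunner and Grayson, 2000), and an exchange argument familiar from discrete convex analysis (Murota, 2003).

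## 3 Preliminaries

**Notation.** Throughout, $d\ge2$, $[n]=\{1,\dots,n\}$, $\|x\|_A^2=x^\top Ax$, and logarithms are natural. Constants are positive and universal unless a subscript shows their dependence. An *arm set* is a finite set $\mathcal X$ spanning $\mathbb R^d$. A *design* is a distribution $\lambda$ on $\mathcal X$ for which $A(\lambda)=\sum_x\lambda_xxx^\top$ is invertible.

A G-optimal design $\lambda^G$ satisfies $\|x\|^2_{A(\lambda^G)^{-1}}\le d$ for all arms, and one exists by the Kiefer–Wolfowitz theorem. An $\mathcal{XY}$-optimal design $\lambda^{\mathcal{XY}}$ minimizes $\max_{x,x'\in\mathcal X}\|x-x'\|^2_{A(\lambda)^{-1}}$.

**Definition 1.** Let $\mathcal P=\mathrm{conv}(\mathcal X)$, and count $\mathcal P$ among its own faces. Two vertices of $\mathcal P$ are **adjacent** if they are the endpoints of a one-dimensional face. We write $\mathcal I$ for the set of adjacent pairs.

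We use three standard facts (Ziegler, 1995). Each vertex has at least $\dim\mathcal P\ge d-1$ neighbors. The graph of each face is a connected subgraph of the graph of $\mathcal P$. A vertex that strictly beats all its neighbors in a linear objective is the unique maximizer of that objective.

**Definition 2.** For $1\le m\le d-1$, an arm set is **$m$-generic** if every subset of at most $m+2$ arms is affinely independent. It is in **general position** if it is $(d-1)$-generic.

For example, arms drawn independently from a density are almost surely in general position.

## 4 The Best-Case Complexity of Non-Stationary BAI

In round $t\in[T]$, playing $x_t\in\mathcal X$ yields $x_t^\top\theta_t$ plus independent, centered, 1-sub-Gaussian noise. The unknown sequence $\{\theta_t\}$ is fixed in advance and has average $\overline\theta_T$. The learner must output the maximizer $x_*$ of $x^\top\overline\theta_T$. The *min-gap* is the margin by which $x_*$ beats every other vertex of $\mathcal P$.

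### 4.1 Arm-Set-Dependent Complexity

Define
$$\rho(\mathcal X,\lambda):=\max_{(x,x')\in\mathcal I}\|x-x'\|^2_{A(\lambda)^{-1}},\qquad \rho(\mathcal X):=\inf_\lambda\rho(\mathcal X,\lambda),$$
so that $H_{\mathrm{Adjacent}}/H_G=\rho(\mathcal X)/d$. Maynard-Zhang et al. (2026, Theorems 1 and 2) prove two bounds for instances with min-gap at least $\Delta$. Every algorithm errs on some such instance with probability at least
$$\tfrac14\exp\left(-4T\Delta^2/\rho(\mathcal X)\right).\tag{1}$$
Conversely, if $T\ge d^2$ and all arms and parameters lie in the unit ball, their algorithm Adjacent-BAI errs with probability at most
$$|\mathcal X|\exp\left(-T\Delta^2/(36\rho(\mathcal X))\right).\tag{2}$$
Bounds on $\rho$ therefore translate into bounds on the error exponent. The parameters in (1) are not constrained in norm, a point we return to in Section 7.2.

### 4.2 Small Faces and the Number of Arms

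The following observation connects small faces to large numbers of arms.

**Lemma 1 (Slicing Lemma).** *Let $F$ be a linear map on $\mathbb R^d$ of rank at most $m$, and let $u\in F\mathcal P$. Every linear function attains its maximum over $\{p\in\mathcal P:Fp=u\}$ at some point that lies in a face of $\mathcal P$ of dimension at most $m$.*

Accordingly, let $r_m(\mathcal X,\lambda)$ be the largest squared $\|\cdot\|_{A(\lambda)^{-1}}$-diameter of a face of dimension at most $m$. When $r_m$ is small, Lemma 1 places an arm near the top of every slice. We always have $r_1(\mathcal X,\lambda)=\rho(\mathcal X,\lambda)$. If $\mathcal X$ is $m$-generic, its faces of dimension at most $m$ are simplices, and hence
$$r_m(\mathcal X,\lambda)=\rho(\mathcal X,\lambda).\tag{3}$$

Our results are stated in terms of the rates
$$\Psi_m(d,K):=d\cdot\min\left\{1,\left(\frac{d^{m+2}}K\right)^{2/m}\right\},\qquad 
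\Psi_{\mathrm{gen}}(d,K):=\begin{cases}\dfrac{d\log(1+d/\log K)}{\log K},& d\le K\le e^d,\\[2mm] K^{-2/(d-1)},&K>e^d.\end{cases}$$
Note that $\Psi_1(d,K)=\min\{d,d^7/K^2\}$. The next two sections establish the following table.

| Sets of at most $K$ arms | $\inf\rho$ | $\rho=o(d)$ is possible iff | $\rho=O(1)$ is possible iff |
|---|---|---|---|
| all | $\Theta(\Psi_1)$ | $K=\omega(d^3)$ | $K=\Omega(d^{7/2})$ |
| $m$-generic, $m$ fixed | $\Theta_m(\Psi_m)$ | $K=\omega(d^{m+2})$ | $K=\Omega(d^{3m/2+2})$ |
| general position | $\Theta(\Psi_{\mathrm{gen}})$ | $K=d^{\omega(1)}$ | $K=e^{\Omega(d)}$ |

## 5 Lower Bound on the Adjacent-Optimal Design

Our first theorem limits the improvement available from $K$ arms, however they are placed.

**Theorem 1.** *Let $\mathcal X\subset\mathbb R^d$ be an arm set with $|\mathcal X|\le K$.*

*(a) We have $\rho(\mathcal X)\ge c\min\{d,d^7/K^2\}$.*

*(b) If $\mathcal X$ is $m$-generic, then $\rho(\mathcal X)\ge c_m\Psi_m(d,K)$.*

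*(c) If $\mathcal X$ is in general position, then $\rho(\mathcal X)\ge c\,\Psi_{\mathrm{gen}}(d,K)$.*

The method also covers discrete features, including subsets of $\{0,1\}^d$.

**Corollary 1.** *Fix integers $\beta\ge1$ and $\ell\ge2$, and suppose $|\mathcal X|\le d^\beta$. If $\mathcal X$ is in general position, or if each coordinate takes at most $\ell$ values on $\mathcal X$, then $c_{\beta,\ell}H_G\le H_{\mathrm{Adjacent}}\le4H_G$.*

We outline the argument below. Full proofs are in Appendix A.

### 5.1 Proof Sketch of Theorem 1

**First step.** We choose coordinates in which the hull contains a standard simplex, every arm is bounded, and distances are controlled by the design norm.

**Lemma 2 (Normal form).** *Let $d\ge4$ and $n=\lfloor d/4\rfloor$. For every design $\lambda$ there is a linear map $L:\mathbb R^d\to\mathbb R^n$ such that $e_1,\dots,e_n\in L\mathcal X$ and*
$$\|Lx\|_2\le4\quad\forall x\in\mathcal X,\qquad\qquad \|Lv\|_2^2\le\frac{16}d\|v\|^2_{A(\lambda)^{-1}}\quad\forall v\in\mathbb R^d.$$

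**Second step.** In these coordinates, edges have length at most $\varepsilon=4\sqrt{\rho(\mathcal X,\lambda)/d}$. Fix two coordinates $i,j$, slice $\mathcal P$ according to their difference, and maximize their sum on each slice. Lemma 1 produces order $1/\varepsilon$ well-separated vertices at which both coordinates are large. Each has at least $d-1$ nearby neighbors. Thus every pair $\{i,j\}$ accounts for order $d/\varepsilon$ arms.

A bounded vector has only a bounded number of large coordinates, so each arm is counted for a bounded number of pairs. This gives $K=\Omega(d^3/\varepsilon)$ once $\varepsilon$ is below a constant. Using $m+1$ coordinates in place of two gives the general statement.

**Lemma 3.** *For every arm set with at most $K$ arms, every design $\lambda$ and every $1\le m\le d-1$, we have $r_m(\mathcal X,\lambda)\ge c_m\Psi_m(d,K)$.*

**Third step.** In general position, Lemma 1 applies to $L$ itself, so the images of the arms cover the whole simplex at scale $\varepsilon$. A packing argument then proves (c) when $\log K$ is small compared with $d$. The remaining range follows from a volume estimate.

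**Lemma 4.** *Under the hypotheses of Lemma 3, $r_m(\mathcal X,\lambda)\ge K^{-2/m}/(2\pi e)$.*

## 6 Matching Upper Bound

We now construct arm sets that attain all three parts of Theorem 1.

### 6.1 The Beveled Simplex

A polytope with short edges can still have large faces, since a large polygon can have many short sides. We exploit this as follows. Inside each triangular face of a simplex, place a convex polygon with $3k$ short sides that nearly fills the triangle. We choose the polygons so that all the edges running between them are also short. Each long edge of the simplex is then replaced by $d-1$ slightly curved paths, and no arms are needed away from the original edges.

This is the case $m=1$ of the following definition.

**Definition 3.** Fix $1\le m\le d-1$, an integer $k\ge1$ and $0<\tau\le1/(8d)$. Put $s=m+2$, $\eta=\tau/(2sk^2)$ and $J=\{0,\dots,d\}$. A *label* is a pair $(S,a)$ with
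$$S\subseteq J,\quad |S|=s,\qquad a\in\mathbb Z_{\ge0}^J,\quad \|a\|_1=k,\quad \mathrm{supp}(a)\subsetneq S.$$
For each label set
$$y_{S,a}:=a+\eta\|a\|_2^2\,\mathbf 1_S+\xi_{S,a},$$
where $\xi_{S,a}$ is supported on $S$ and $\|\xi_{S,a}\|_1\le\eta/8$. Choose the $\xi_{S,a}$ so that every $s$ of the vectors $y_{S,a}$ are linearly independent. Let $x_{S,a}\in\mathbb R^d$ be $y_{S,a}/\|y_{S,a}\|_1$ with coordinate $0$ deleted. The **beveled simplex** $\mathcal B_{m,k}$ is the set of all $x_{S,a}$.

Appendix B shows that almost every choice of the $\xi_{S,a}$ is valid. Tuning $k$, and using the standard basis when $K$ is small, gives the following theorem.

**Theorem 2.** *Let $K\ge d\ge2$.*

*(a) For every $1\le m\le d-1$, the unit ball contains an $m$-generic arm set $\mathcal X$ with $|\mathcal X|\le K$ and $\rho(\mathcal X)\le64(m+1)\Psi_m(d,K)$. In particular, $\rho(\mathcal X)\le128\min\{d,d^7/K^2\}$ is attainable.*

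*(b) The unit ball contains an arm set $\mathcal X$ in general position with $|\mathcal X|\le K$ and $\rho(\mathcal X)\le C\,\Psi_{\mathrm{gen}}(d,K)$.*

By (2), there are thus sets of $O(d^{7/2})$ arms spanning $\mathbb R^d$ on which Adjacent-BAI has error exponent $\Omega(T\Delta^2)$. The proof of Theorem 2 is in Appendix B.

### 6.2 Proof Sketch of Theorem 2

**First step.** The main task is to rule out long edges.

**Lemma 5.** *If $x_{S,a}$ and $x_{S',a'}$ are adjacent in $\mathcal B_{m,k}$, then $\|a-a'\|_2^2\le\min\{m+1,2k\}$.*

Consider a functional $w$ that is minimized on the edge. We show that its $(m+2)$-nd smallest coordinate is far above its smallest one. This forces $a$ and $a'$ onto a common set of $m+1$ coordinates. There, both nearly minimize a strictly convex quadratic. If they differed by two in some coordinate, moving them one step toward each other would lower the total value by too much.

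**Second step.** The uniform design on $d$ arms close to $e_1,\dots,e_d$ has design matrix close to $I/d$. Combining this with Lemma 5 and counting labels, we obtain the next lemma.

**Lemma 6.** *The set $\mathcal B_{m,k}$ is an $m$-generic arm set in the unit ball, and*
$$\rho(\mathcal B_{m,k})\le\frac{4d\min\{m+1,2k\}}{k^2},\qquad |\mathcal B_{m,k}|\le(d+1)\binom d{m+1}\binom{k+m}m.$$
*Moreover, $|\mathcal B_{1,k}|=k(d^3-d)/2$ and $|\mathcal B_{d-1,k}|\le\binom{d+k}k$.*

## 7 Consequences for Algorithms

### 7.1 When the Choice of Design Matters

The adjacency analysis applies to any design $\lambda$, with $\rho(\mathcal X,\lambda)$ in place of $\rho(\mathcal X)$. The ratio of these two quantities therefore measures what is gained by changing the sampling rule.

**Theorem 3.** *For all $K\ge d\ge2$,*
$$\sup_{|\mathcal X|\le K}\frac{\rho(\mathcal X,\lambda^G)}{\rho(\mathcal X)}=\Theta\left(\min\left\{d,\ 1+\frac{K^2}{d^6}\right\}\right).$$
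*The same holds with $\lambda^{\mathcal{XY}}$ in place of $\lambda^G$.*

The extremal example, analyzed in Appendix C, is a beveled simplex in which one original edge is left undivided. The classical designs give each end of that edge weight about $1/d$, whereas a design aimed at adjacent pairs can concentrate on it.

### 7.2 Perturbations at a Fixed Gap

Theorems 1 and 2 show that $\rho$ is highly discontinuous. An arbitrarily small generic perturbation of $\mathcal B_{1,\lceil\sqrt d\rceil}$ raises it from $O(1)$ to $\Theta(d)$. We now describe what this means when the parameters are bounded.

For a fixed arm set, (1) remains valid with $\|\theta_t\|_2\le1$ once $\Delta$ is small enough, with $8$ in place of $4$ in the exponent. To see this, apply the explicit construction of Maynard-Zhang et al. (2026, Lemma 8) to $(A(\lambda)+A(\lambda^G))/2$ in place of $A(\lambda)$. This at most doubles the bound on the divergence. These matrices range over a compact set of positive definite matrices, so the resulting parameters have norm at most $C_{\mathcal X}\Delta$.

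When the gap is larger than the perturbation, however, the improvement survives.

**Proposition 1.** *Let $0<\Delta\le10^{-4}d^{-3}$. The unit ball contains an arm set $\mathcal X$ in general position, with $|\mathcal X|\le d^{7/2}$ and $\rho(\mathcal X)=\Theta(d)$, that has the following properties.*

*(a) Every arm is the best arm, with min-gap at least $\Delta$, for some parameter in the unit ball.*

*(b) For every $T$ divisible by $d$, some algorithm errs with probability at most $|\mathcal X|\exp(-T\Delta^2/576)$ on every instance with min-gap at least $\Delta$ and $\max_t\|\theta_t\|_2\le1$.*

The proof is in Appendix D. Thus, with bounded parameters and an inverse-polynomial gap, $H_{\mathrm{Adjacent}}$ can overstate the difficulty by a factor of order $d$.

## 8 Future Work

The main remaining case is that of binary arms. Corollary 1 shows that polynomially many of them cannot give an unbounded improvement, but it does not give the rate beyond that range. We do not know whether they can beat $\Psi_{\mathrm{gen}}$. Our constants for $m$-generic sets also depend on $m$, so the transition from fixed $m$ to general position is undetermined. Finally, Proposition 1 suggests looking for a notion of adjacency at scale $\Delta$ that is stable under perturbations and as easy to compute as $\mathcal I$.

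## References

Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*, 2018.

A. S. Besicovitch and H. G. Eggleston. The total length of the edges of a polyhedron. *Quart. J. Math.*, 8:172–190, 1957.

J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 57:137–224, 1987.

G. R. Burton. The measure of the $s$-skeleton of a convex body. *Mathematika*, 26:290–301, 1979.

H. Edelsbrunner and D. R. Grayson. Edgewise subdivision of a simplex. *Discrete Comput. Geom.*, 24:707–719, 2000.

H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete Comput. Geom.*, 1:25–44, 1986.

W. J. Firey and R. Schneider. The size of skeletons of convex bodies. *Geom. Dedicata*, 8:99–103, 1979.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

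T. Kühn. A lower estimate for entropy numbers. *J. Approx. Theory*, 110:120–124, 2001.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

L. Maynard-Zhang, Z. Xiong, K. Jamieson, and M. Fazel. On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346, 2026.

K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory*, 40:121–128, 1984.

M. Soare, A. Lazaric, and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 190:83–91, 2012. arXiv:0911.1114.

R. Vershynin. John's decompositions: Selecting a large part. *Israel J. Math.*, 122:253–277, 2001.

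Z. Xiong, R. Camilleri, M. Fazel, L. Jain, and K. Jamieson. A/B testing and best-arm identification for linear bandits with robustness to non-stationarity. *AISTATS*, 2024.

G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.

## Appendix A. Lower Bound on the Design Value

For $d\le K\le e^d$, let $\kappa$ be the least $j\in[d]$ with $(ed/j)^j\ge K$. We will use
$$\Psi_{\mathrm{gen}}(d,K)=\Theta(d/\kappa).\tag{4}$$
To verify this, note that $\log K\le\kappa\log(ed/\kappa)\le3\log K$. The second inequality follows from minimality if $\kappa\ge2$, and from $K\ge d\ge2$ if $\kappa=1$. Put $y=d/\kappa\ge1$. Since $1\le\log(ey)\le2\sqrt y$, we get $\sqrt y/2\le d/\log K\le3y$. Hence $\log(1+d/\log K)=\Theta(\log(ey))$, which gives (4).

### A.1 Proof of Theorem 1

Part (a) is Lemma 3 with $m=1$, and part (b) follows from Lemma 3 and (3).

For (c), Lemma 4 with $m=d-1$ and (3) give $\rho(\mathcal X)\ge K^{-2/(d-1)}/(2\pi e)$. This proves the claim when $K>e^d$. When $K\le e^d$, the same bound is at least $e^{-4}/(2\pi e)$, which by (4) suffices if $d<2^{16}\kappa$. We may therefore assume $d\ge2^{16}\kappa$.

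Fix a design $\lambda$, take $L$ and $n$ from Lemma 2, and put $\varepsilon=4\sqrt{\rho(\mathcal X,\lambda)/d}$. Since $n\le d-1$, Lemma 1 and (3) show that every point of $\mathrm{conv}\{e_1,\dots,e_n\}$ is within distance $\varepsilon$ of $L\mathcal X$.

Choose $4\kappa$ disjoint blocks of $[n]$, each of size $b=\lfloor n/(4\kappa)\rfloor\ge d/(32\kappa)$. A word in $[b]^{4\kappa}$ selects one coordinate from each block. Associate with it the point of the simplex that has weight $1/(4\kappa)$ on each selected coordinate.

A Hamming ball of radius $2\kappa$ contains at most $2^{4\kappa}b^{2\kappa}$ words. Greedy selection therefore gives at least
$$(b/4)^{2\kappa}\ge\left(\frac d{128\kappa}\right)^{2\kappa}>\left(\frac{ed}\kappa\right)^\kappa\ge K$$
words at pairwise Hamming distance greater than $2\kappa$. Their points have pairwise squared distance greater than $1/(4\kappa)$. Two of these points must be within $\varepsilon$ of the same element of $L\mathcal X$. Thus $4\varepsilon^2\ge1/(4\kappa)$, that is, $\rho(\mathcal X,\lambda)\ge d/(256\kappa)$. Now apply (4). ∎

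### A.2 Proof of Corollary 1

The upper bound is $\rho(\mathcal X,\lambda^G)\le4d$. If $d\le\beta$, then $|\mathcal X|\le\beta^\beta$ and Theorem 1(a) gives the lower bound. Otherwise, Lemma 3 with $m=\beta$ gives $r_\beta(\mathcal X,\lambda)\ge c_\beta d$ for every design. In general position we conclude by (3).

In the discrete case, consider a face of dimension $j\le\beta$. Some $j$ coordinates determine the points of its affine hull, so the face contains at most $\ell^\beta$ arms. Its graph is connected, so the triangle inequality gives $r_\beta(\mathcal X,\lambda)\le\ell^{2\beta}\rho(\mathcal X,\lambda)$. ∎

### A.3 Technical Lemmas

#### A.3.1 Proof of Lemma 1

The slice is a nonempty polytope, so the maximum is attained at one of its vertices $p$. Let $G$ be the face of $\mathcal P$ containing $p$ in its relative interior. If $\dim G>m$, some nonzero direction parallel to $G$ lies in $\ker F$. Then $p$ can be moved both ways in this direction without leaving the slice, which is impossible for a vertex. ∎

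#### A.3.2 Proof of Lemma 2

We use Theorem 2 of Spielman and Srivastava (2012), with the identity operator and $\epsilon=1/2$. It states that if $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\sum_iv_iv_i^\top=I$, then some $\lfloor d/4\rfloor$ of them have a Gram matrix with smallest eigenvalue at least $d/(4N)$.

Choose a design $\nu$ with rational weights such that $\nu\ge(\lambda+\lambda^G)/4$ coordinatewise. Write $A:=A(\nu)=N^{-1}\sum_{i=1}^Nx_ix_i^\top$, repeating arms as needed, and apply the cited theorem to $v_i=A^{-1/2}x_i/\sqrt N$. After relabeling, the matrix $U=A^{-1/2}[x_1\ \cdots\ x_n]$ satisfies $U^\top U\succeq(d/4)I$.

Set $L=(U^\top U)^{-1}U^\top A^{-1/2}$. Then $Lx_i=e_i$ for $i\in[n]$, and for all $v$,
$$\|Lv\|_2^2\le\frac4d\|v\|_{A^{-1}}^2\le\frac{16}d\min\left\{\|v\|^2_{A(\lambda)^{-1}},\ \|v\|^2_{A(\lambda^G)^{-1}}\right\}.$$
Both claimed inequalities follow. ∎

#### A.3.3 Proof of Lemma 3

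Put $q=m+1$. If $d<4q$, then $\Psi_m(d,K)\le C_mK^{-2/m}$, and Lemma 4 (proved independently below) gives the claim. Otherwise take $L$ from Lemma 2, so that $n\ge q$, and put $\varepsilon=4\sqrt{r_m(\mathcal X,\lambda)/d}$. The image under $L$ of any face of dimension at most $m$ has diameter at most $\varepsilon$. If $\varepsilon>1/(8q)$ we are done, so assume $\varepsilon\le1/(8q)$.

Call $i\in[n]$ *heavy* for an arm $x$ if $(Lx)_i\ge1/(4q)$. Since $\|Lx\|_2\le4$, each arm has at most $256q^2$ heavy coordinates.

Fix $S\subseteq[n]$ with $|S|=q$. Let $L_S$ consist of the coordinates of $L$ in $S$, and let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the $m$-dimensional space $\mathbf 1^\perp$. Consider $u\in\mathbf 1^\perp$ with $\|u\|_2\le1/(2q)$. The point $u+\mathbf 1/q$ lies in the standard simplex of $\mathbb R^S$, and hence in $L_S\mathcal P$.

Apply Lemma 1 with $F=\Pi L_S$ and the objective $\mathbf 1^\top L_Sp$. It gives a point $p_u$, in a face of dimension at most $m$, with
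$$L_Sp_u=u+\alpha\mathbf 1\quad\text{for some }\alpha\ge1/q.$$
In particular, every coordinate of $L_Sp_u$ is at least $1/(2q)$.

Let $\mathcal N_u$ consist of one vertex of that face and all its neighbors in $\mathcal P$. Then $|\mathcal N_u|\ge d$, and every $x\in\mathcal N_u$ satisfies $\|Lx-Lp_u\|_2\le2\varepsilon\le1/(4q)$. Consequently, every element of $S$ is heavy for $x$, and $\|\Pi L_Sx-u\|_2\le2\varepsilon$. The sets $\mathcal N_u$ and $\mathcal N_{u'}$ are therefore disjoint whenever $\|u-u'\|_2>4\varepsilon$.

By comparing volumes, an $m$-dimensional ball of radius $1/(2q)$ contains at least $(8q\varepsilon)^{-m}$ points at pairwise distance greater than $4\varepsilon$. So there are at least $d(8q\varepsilon)^{-m}$ arms for which all of $S$ is heavy. Counting the pairs $(x,S)$ in two ways gives
$$K\binom{256q^2}q\ \ge\ \binom nq\,d\,(8q\varepsilon)^{-m}\ \ge\ \left(\frac d{8q}\right)^{m+1}d\,(8q\varepsilon)^{-m}.$$
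Thus $\varepsilon^m\ge c_m'd^{m+2}/K$. Since $r_m(\mathcal X,\lambda)=d\varepsilon^2/16$, the claim follows. ∎

#### A.3.4 Proof of Lemma 4

After a linear change of variables, assume $A(\lambda)=I$, and write $r=r_m(\mathcal X,\lambda)$. Since $m\le d-1$, there is an $m$-dimensional subspace orthogonal to $\sum_x\lambda_xx$. Identify it with $\mathbb R^m$ and let $\Pi$ be the orthogonal projection onto it. Then $0\in\Pi\mathcal P$.

By Lemma 1, the balls of radius $\sqrt r$ centered on $\Pi\mathcal X$ cover $\Pi\mathcal P$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$, so
$$\mathrm{vol}(\Pi\mathcal P)\le K(2\pi er/m)^{m/2}.$$

Now let $Y_1,\dots,Y_m$ be projections of independent samples from $\lambda$. Since $\mathbb E[Y_iY_i^\top]=I$, expanding the determinant gives $\mathbb E[\det(Y_1,\dots,Y_m)^2]=m!$. Some simplex $\mathrm{conv}\{0,Y_1,\dots,Y_m\}\subseteq\Pi\mathcal P$ therefore has volume at least $1/\sqrt{m!}\ge m^{-m/2}$. Comparing the two bounds proves the lemma. ∎

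## Appendix B. Design Value of the Beveled Simplex

### B.1 Proof of Theorem 2

The standard basis is in general position and has $\rho\le2d$.

**Part (a).** If $K<2d^{m+2}$, then $\Psi_m\ge d/4$ and the standard basis suffices. Otherwise set
$$k=\left\lfloor\left(K/(2d^{m+2})\right)^{1/m}\right\rfloor\ge\tfrac14\left(K/d^{m+2}\right)^{1/m}.$$
Since $\binom{k+m}m\le(m+1)k^m$, Lemma 6 gives $|\mathcal B_{m,k}|\le2d^{m+2}k^m\le K$ and $\rho(\mathcal B_{m,k})\le64(m+1)\Psi_m(d,K)$.

**Part (b).** Suppose first that $K\le e^d$. If $\kappa\le4$, use the standard basis. Otherwise put $i=\kappa-1$ and $k=\lfloor i/4\rfloor\ge\kappa/8$. Since $u\mapsto(2ed/u)^u$ is increasing on $(0,2d]$,
$$|\mathcal B_{d-1,k}|\le\binom{d+k}k\le\left(\frac{2ed}k\right)^k\le\left(\frac{8ed}i\right)^{i/4}\le\left(\frac{ed}i\right)^i<K.$$
Lemma 6 gives $\rho(\mathcal B_{d-1,k})\le8d/k\le64d/\kappa$, and (4) finishes this case.

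Now suppose $K>e^d$, and put $Q=K^{1/(d-1)}$. If $Q<17$, the previous case with $\lfloor e^d\rfloor$ in place of $K$ gives $\rho=O(1)=O(Q^{-2})$. Otherwise take $k=(d-1)\lfloor Q/17\rfloor$. Using $d+1\le3^{d-1}$ and $k\ge d-1$,
$$|\mathcal B_{d-1,k}|\le(d+1)\binom{k+d-1}{d-1}\le\left(\frac{6ek}{d-1}\right)^{d-1}\le K.$$
Finally, $\rho(\mathcal B_{d-1,k})\le4d^2/k^2=O(Q^{-2})$. ∎

### B.2 Technical Lemmas for Theorem 2

We first check that Definition 3 is valid. Take any $s$ distinct labels. Each of their vectors has $s$ freely varying coordinates, so we can greedily assign them distinct coordinates, one from each support. The corresponding $s\times s$ minor is a nonzero polynomial in the free coordinates. Hence almost every choice of the $\xi_{S,a}$ gives the required independence.

Next, since $1\le\|a\|_2^2\le k^2$, the vector $y_{S,a}-a$ is nonnegative and supported on $S$, and
$$\|y_{S,a}-a\|_1\le\tau,\qquad\left\|\frac{y_{S,a}}{\|y_{S,a}\|_1}-\frac ak\right\|_1\le\frac{2\tau}k.\tag{5}$$

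Deleting coordinate $0$ is an affine bijection from $\{y\in\mathbb R^J:\sum_iy_i=1\}$ to $\mathbb R^d$. It follows that distinct labels give distinct arms and that $\mathcal B_{m,k}$ is $m$-generic. It lies in $\mathrm{conv}\{0,e_1,\dots,e_d\}$, and hence in the unit ball.

Below we write $w(S)=\sum_{i\in S}w_i$.

#### B.2.1 Proof of Lemma 5

Since the two arms are adjacent and no three arms are collinear, there is $w\in\mathbb R^J$ such that $w^\top y\ge0$ for all the vectors $y$ of the construction, with equality exactly at $y_{S,a}$ and $y_{S',a'}$.

*Normalizing $w$.* Let $S_0$ index $s$ smallest coordinates of $w$. If $w$ vanished on $S_0$, equality would hold at the $s\ge3$ vectors $y_{S_0,ke_i}$ with $i\in S_0$. So we may scale $w$ to have $\max_{i\in S_0}|w_i|=1$.

For $i\in S_0$, (5) gives $0\le w^\top y_{S_0,ke_i}\le kw_i+\tau$. Hence every coordinate of $w$ is at least $-\tau/k$, and $w_{i_0}=1$ for some $i_0\in S_0$. Put $R=S_0\setminus\{i_0\}$. Then $|R|=m+1$, and $w_i\ge1$ for every $i\notin R$.

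Any set $U\subseteq J$ of size $s$ contains an index outside $R$. Since $s\tau\le1/2$, it follows that $w(U)\ge\frac12\max_{i\in U}|w_i|$. Thus, for every label $(U,b)$,
$$|w^\top\xi_{U,b}|\le\eta\,w(U)/4.\tag{6}$$
Also, $w(U)\ge W:=w(S_0)\ge1/2$. Define
$$\Phi(b):=w^\top b+\eta W\|b\|_2^2.$$

*Locating the endpoints.* By (6) and $\|a\|_2^2\ge1$,
$$0=w^\top y_{S,a}\ge w^\top a+\eta\left(\|a\|_2^2-\tfrac14\right)w(S)\ge w^\top a+\eta\left(\|a\|_2^2-\tfrac14\right)W.$$
So $\Phi(a)\le\eta W/4$ and $w^\top a<0$. If $a_i\ge1$ for some $i\notin R$, we would have $w^\top a\ge1-\tau>0$. Therefore $a$ is supported on $R$. The same conclusions hold for $a'$.

In the other direction, let $b$ be any nonnegative integer vector supported on $R$ with sum $k$. Then $(S_0,b)$ is a label, so $w^\top y_{S_0,b}\ge0$ and (6) give
$$\Phi(b)\ge-\eta W/4.\tag{7}$$

*The exchange.* Suppose $a_i-a_i'\ge2$ for some $i$. Since $a$ and $a'$ have equal sums, $a_j'-a_j\ge1$ for some $j$. The vectors $b=a-e_i+e_j$ and $b'=a'+e_i-e_j$ are nonnegative, are supported on $R$, and have sum $k$. They satisfy $b+b'=a+a'$ and
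$$\|b\|_2^2+\|b'\|_2^2-\|a\|_2^2-\|a'\|_2^2=4-2(a_i-a_i')-2(a_j'-a_j)\le-2.$$
Hence $\Phi(b)+\Phi(b')\le\eta W/2-2\eta W$, which contradicts (7).

By symmetry, $\|a-a'\|_\infty\le1$. So $\|a-a'\|_2^2$ is at most $|R|=m+1$, and it also equals $\|a-a'\|_1\le2k$. ∎

#### B.2.2 Proof of Lemma 6

For each $i\in[d]$, choose an arm $z_i$ with a label of the form $(S,ke_i)$, and let $Z=[z_1\ \cdots\ z_d]$. By (5), $\|Z-I\|_F\le2\tau\sqrt d\le1/4$. The arms therefore span $\mathbb R^d$, and the uniform design $\lambda^0$ on $z_1,\dots,z_d$ satisfies
$$A(\lambda^0)=ZZ^\top/d\succeq I/(2d).\tag{8}$$

Put $M=\min\{m+1,2k\}\ge2$. By Lemma 5 and (5), every edge has Euclidean length at most $(\sqrt M+4\tau)/k\le\sqrt{2M}/k$. Hence
$$\rho(\mathcal B_{m,k},\lambda^0)\le4dM/k^2.\tag{9}$$

To specify a label, choose $S$, then an index of $S$ at which $a$ vanishes, and then the other $m+1$ entries of $a$. The number of labels is thus at most
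$$\binom{d+1}{m+2}(m+2)\binom{k+m}m=(d+1)\binom d{m+1}\binom{k+m}m.$$
For $m=1$, each of the $\binom{d+1}3$ sets $S$ has exactly $3k$ labels. For $m=d-1$ we have $S=J$, and there are $\binom{d+k}k$ nonnegative integer vectors with sum $k$. ∎

## Appendix C. Proof of Theorem 3

Let $\mu$ denote either $\lambda^G$ or $\lambda^{\mathcal{XY}}$, and let $p=\sum_x\mu_xx$.

**Upper bound.** For either design, $\mathcal P$ has $\|\cdot\|_{A(\mu)^{-1}}$-diameter at most $2\sqrt d$. So $\rho(\mathcal X,\mu)\le4d$, and Theorem 1(a) bounds the ratio by $C(1+K^2/d^6)$.

Since $pp^\top\preceq A(\mu)$, every arm satisfies $\|x\|_{A(\mu)^{-1}}\le1+2\sqrt d\le3\sqrt d$. Hence $A(\lambda)\preceq9dA(\mu)$ for every design $\lambda$, and the ratio is also at most $9d$.

**Lower bound.** The ratio is always at least one, so assume $K\ge3d^3$ and put $k=\lfloor2K/d^3\rfloor\ge6$. Form $\mathcal X$ from $\mathcal B_{1,k}$ by deleting every arm whose label has $a_1a_2>0$. Then $|\mathcal X|\le K$, and $z_1,\dots,z_d$ remain. We will let $\tau\to0$ with $d$ and $k$ fixed.

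*The edges of $\mathcal X$.* Apply the proof of Lemma 5 to an edge of $\mathcal X$. The argument that $a$ and $a'$ are supported on $R$ uses only retained labels. The exchange also uses only retained labels unless $R=\{1,2\}$, in which case $a,a'\in\{ke_1,ke_2\}$. By (5), each edge is therefore either *short*, with length at most $2/k$, or *long*, with difference vector within $8\tau/k\le1/k$ of $\pm(z_1-z_2)$.

A long edge exists for small $\tau$. Indeed, the segment $[z_1,z_2]$ meets the hyperplane $\{v:v_1=v_2\}$ at a point with $v_1+v_2=1-o(1)$. By Lemma 1, some edge contains a point with $v_1=v_2\ge1/2-o(1)$. Every retained arm has one of its first two coordinates at most $2\tau/k$. This edge thus has length at least $1/2-o(1)>2/k$.

*A good design.* Let $\lambda$ be $\lambda^0/2$ with an additional weight $1/4$ on each of $z_1$ and $z_2$. Then $\|z_1-z_2\|^2_{A(\lambda)^{-1}}\le8$, and $A(\lambda)\succeq I/(4d)$ by (8). Considering the two types of edge gives
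$$\rho(\mathcal X)\le16(1+d/k^2).$$

*The classical designs.* Each arm is nonnegative with coordinate sum at most one, so $xx^\top\preceq\mathrm{diag}(x)$ by the Cauchy–Schwarz inequality. Consequently $\sum_ip_i\le1$, and
$$\|v\|^2_{A(\mu)^{-1}}\ge\sum_iv_i^2/p_i\quad\text{for all }v.\tag{10}$$
Let $p^*$ be any limit point of $p$ as $\tau\to0$.

If $\mu=\lambda^G$, applying (10) to $z_i$ gives $1/p_i^*\le d$ for every $i$. If $\mu=\lambda^{\mathcal{XY}}$, comparison with $\lambda^0$ shows that its $\mathcal{XY}$ value is at most $2d+o(1)$. Applying (10) to $z_i-z_j$ then gives $1/p_i^*+1/p_j^*\le2d$ for all $i\ne j$.

In both cases $\sum_i1/p_i^*\le d^2$. Together with $\sum_ip_i^*\le1$, this forces $p_i^*=1/d$ for all $i$. Applying (10) to a long edge now gives $\rho(\mathcal X,\mu)\ge2d-o(1)$. For small $\tau$, the ratio is therefore at least
$$\frac d{16(1+d/k^2)}\ge\frac{\min\{d,k^2\}}{32}.\qquad∎$$

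## Appendix D. Proof of Proposition 1

Take $\mathcal B=\mathcal B_{1,k}$ with $k=\lceil\sqrt d\rceil$ and $\tau=1/(8d)$. Then $|\mathcal B|\le d^{7/2}$ and $\eta=1/(48dk^2)$.

We first show that every arm of $\mathcal B$ can lead by $2\Delta$. Fix a label $(S,a)$, choose $i_0\in S\setminus\mathrm{supp}(a)$, and put $R=S\setminus\{i_0\}$. Define
$$w_i=\eta\left(\|a\|_2^2/k-2a_i\right)\ \ (i\in R),\qquad w_{i_0}=1-w(R),\qquad w_i=3\ \ (i\notin S).$$
Then $|w_i|\le\tau/(3k)$ on $R$. Also $w(S)=1$, and $w(S')\ge3-\tau$ for every other three-element set $S'$.

If $a'$ is not supported on $R$, then $w^\top y_{S',a'}\ge1-2\tau$. If it is supported on $R$, then
$$w^\top y_{S',a'}=\eta\|a-a'\|_2^2+\eta\|a'\|_2^2\left(w(S')-1\right)+w^\top\xi_{S',a'},$$
and the last term has absolute value at most $3\eta/8$. So $w^\top y_{S,a}\le3\eta/8$, while every other label gives at least $\eta$. After division by $\|y\|_1\in[k,k+\tau]$, the separation is at least $\eta/(2k)$.

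The parameter $\theta=(w_0-w_i)_{i\in[d]}/(4\sqrt d)$ lies in the unit ball. Under it, $x_{S,a}$ beats every other arm by at least
$$\frac\eta{8k\sqrt d}\ge\frac1{3072\,d^3}\ge2\Delta.$$

Now keep $z_1,\dots,z_d$ fixed. Move the other arms one at a time, by at most $\Delta/4$ and within the unit ball, avoiding every affine hull of at most $d$ arms already placed. The resulting set $\mathcal X$ is in general position, so $\rho(\mathcal X)=\Theta(d)$ by Corollary 1. For parameters in the unit ball, each pairwise gap changes by at most $\Delta/2$. This proves (a), and shows that every arm of $\mathcal X$ is a vertex.

For (b), play each $z_i$ exactly $T/d$ times, in uniformly random order, and let $\widehat\theta_T$ be the least-squares estimator. Output the arm of $\mathcal X$ that corresponds to a maximizer of $x^\top\widehat\theta_T$ over the unperturbed set $\mathcal B$.

We use the following bound of Maynard-Zhang et al. (2026, Lemmas 5 and 9), whose proof applies to any fixed spanning allocation $x_1,\dots,x_T$ played in uniformly random order. If all arms and parameters lie in the unit ball, then for every $v$, the error $v^\top(\widehat\theta_T-\overline\theta_T)$ is sub-Gaussian with variance proxy $9\|v\|^2_{(\sum_tx_tx_t^\top)^{-1}}$.

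By (9), this proxy is at most $72/T$ for every edge of $\mathcal B$. The arm of $\mathcal B$ corresponding to $x_*$ leads by at least $\Delta/2$ under $\overline\theta_T$. An error requires one of its neighbors in $\mathcal B$ to match or beat it under $\widehat\theta_T$. By a union bound, the error probability is at most
$$|\mathcal X|\exp\left(-\frac{(\Delta/2)^2\,T}{2\cdot72}\right)=|\mathcal X|\exp\left(-\frac{T\Delta^2}{576}\right).\qquad∎$$
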